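# MISALIGNED PRINCIPAL COMPONENTS ANALYSIS: THE PHASE TRANSITION AT THE OPTIMAL ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Misaligned Principal Component Analysis (MisPCA) estimates a signal from noisy, circularly shifted samples by choosing the shifts that maximize the leading eigenvalue of the sample covariance. The known phase transition for this covariance assumes that the shifts are chosen before the data are seen, so it does not describe the estimator. We determine the leading eigenpair at the optimal shifts, when dimension and sample size are proportional and the number $D$ of candidate shifts grows at any rate. For a signal of width $D^{\omega}$ with $\omega<1$, the transition occurs at a signal-to-noise ratio of $(1-\omega)\log D/\log\log D$. There the squared correlation with the signal jumps from $0$ to $1-\omega$, after which it follows an explicit curve. Below the transition we compute the eigenvalue up to an additive $o(1)$. For generic signals, no estimator has a lower threshold than MisPCA. For wide signals, MisPCA can fail where ordinary PCA succeeds.

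## 1. INTRODUCTION

Principal Component Analysis (PCA) recovers a low-dimensional signal from high-dimensional samples only when the Signal-to-Noise Ratio (SNR) exceeds a critical level [1, 2, 3]. If each sample carries its own unknown delay, the signal energy is spread over many directions and this level rises. Tibau-Puig, Wiesel, Nadakuditi and Hero [4] proposed MisPCA as a remedy: realign the samples so that the leading eigenvalue of their covariance is as large as possible. Their main theorem gives the limiting eigenvalue and eigenvector for each deterministic alignment.

The alignment that MisPCA uses, however, is selected from exponentially many candidates by looking at the data. It fits the noise as well as the signal, and limits taken for one alignment at a time do not apply to it.

Later work has treated related questions under the name of multi-reference alignment. Aizenbud, Landa and Shkolnisky [5] study moment-based estimation in the same rank-1 model. Romanov, Bendory and Ordentlich [6] show, for constant amplitudes and a Gaussian signal of length $p$, that the sample complexity has a transition at $\mathrm{SNR}=2\log p$. Theirs is the closest high-dimensional result to ours. Minimax rates for continuous shifts are given in [7], and the alignment of pure noise to a fixed template is analyzed in [8]. Sharp results on exact recovery of the shifts are available for a fixed signal length [9] and for a fixed group acting in growing dimension [10]. To our knowledge, the eigenpair at the optimal alignment has not been determined.

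In this paper we determine it, locate its phase transition, and show that for generic signals the threshold is optimal among all estimators. The discontinuity that we find resembles that of maximum likelihood in tensor PCA [11].

Several ideas in the proofs come from elsewhere. We use transfer from a planted model [12], a second moment conditioned on typical noise [13], and Frieze's use of concentration to strengthen a second moment bound [14]. The maxima that arise for wide signals are those of Derrida's generalized random energy model [15]. Gaussian comparison and mutual information bounds were applied to alignment in [6].

Section 2 sets up the model and Section 3 recalls the estimators. Section 4 states the results, Section 5 applies them to two families of signals, and Section 6 concludes. Proofs are in the Appendix.

Vectors and matrices are set in bold. We write $\lambda_1(\mathbf X)$ and $\mathbf v_1(\mathbf X)$ for the leading eigenvalue and unit eigenvector of $\mathbf X$, and $[D]=\{0,\dots,D-1\}$. The matrix $\mathbf C_j$ shifts coordinates circularly by $j$, and $\mathbf u^j=\mathbf C_j\mathbf u$. For $q\in[0,1]$ we put $\bar q=\sqrt{1-q^2}$. The variable $Z$ is standard normal, with density $\varphi$.

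## 2. PROBLEM FORMULATION

As in [4], the observations are

$$\mathbf x_i=a_i\mathbf C_{d_i}\mathbf h+\boldsymbol\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\mathbf h\in\mathbb R^p$ is a unit vector, and $a_i\sim N(0,\mathrm{SNR})$ and $\boldsymbol\epsilon_i\sim N(\mathbf 0,\mathbf I_p)$ are all independent. The shifts $d_i\in[D]$ are arbitrary and deterministic, with $D=d_{\max}+1\le p$. All parameters may depend on $n$. We assume that

$$c_n:=p/n\to c\in(0,\infty),\qquad D\to\infty, \tag{2}$$

with no condition on the rate at which $D$ grows. We write $L=2\log D$.

Since $\mathbf h$ is of interest only up to sign and shift, we measure the quality of a unit vector $\mathbf u$ by its *overlap*

$$Q(\mathbf u)=\max_{0\le j<p}\langle\mathbf u,\mathbf h^j\rangle^2 .$$

The shape of the signal enters through

$$\gamma=\lambda_1\Big(\frac1D\sum_{j\in[D]}\mathbf h^j(\mathbf h^j)^T\Big)\in[1/D,1], \tag{3}$$

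which is the gain of [4] for equidistributed misalignments. We say that $\mathbf h$ has *width exponent* $\omega\in[0,1]$ if the following two conditions hold.

**(W1)** $\gamma\le D^{\omega-1+o(1)}$.

**(W2)** There are integers $1\le W\le D$ with $W=D^{\omega+o(1)}$ and $\Delta:=\max_{0\le j<W}\|\mathbf h^j-\mathbf h\|\to0$.

Condition (W2) gives $\gamma\ge(1-o(1))W/D$, so together the conditions imply $\gamma=D^{\omega-1+o(1)}$. For $\omega=0$, (W2) always holds with $W=1$. Section 5 verifies both conditions for generic signals and for rectangular pulses.

## 3. ESTIMATORS

For an alignment $\boldsymbol\tau\in[D]^n$, the aligned sample covariance is

$$\mathbf S(\boldsymbol\tau)=\frac1n\sum_{i=1}^n\mathbf C_{\tau_i}^T\mathbf x_i\mathbf x_i^T\mathbf C_{\tau_i}.$$

PCA returns $\mathbf v_1(\mathbf S(\mathbf 0))$. MisPCA maximizes the likelihood jointly over the signal and the shifts [4], and returns

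$$\hat\lambda=\max_{\boldsymbol\tau\in[D]^n}\lambda_1(\mathbf S(\boldsymbol\tau)),\qquad \hat{\mathbf h}=\mathbf v_1(\mathbf S(\hat{\boldsymbol\tau})), \tag{4}$$

where $\hat{\boldsymbol\tau}$ is any maximizer. Exchanging the two maximizations gives

$$\hat\lambda=\max_{\|\mathbf u\|=1}F(\mathbf u),\qquad F(\mathbf u)=\frac1n\sum_{i=1}^nM_i(\mathbf u),\qquad M_i(\mathbf u)=\max_{j\in[D]}\langle\mathbf u^j,\mathbf x_i\rangle^2. \tag{5}$$

## 4. STATISTICS OF THE OPTIMALLY ALIGNED COVARIANCE

For a deterministic $\boldsymbol\tau$ that leaves equidistributed misalignments, [4, Theorem 4.1] places the phase transition at $\mathrm{SNR}=\sqrt c/\gamma$. Below it, the limiting eigenvalue is $(1+\sqrt c)^2$. For the estimator (4), these two quantities are replaced by

$$\mathrm{SNR}^*=(1-\omega)\frac{\log D}{\log\log D}$$

and

$$\lambda_0=L+(c_n-1)\log L+2\log\log L+c_n+2+(2-c_n)\log c_n-\log(2\pi).$$

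To describe higher SNRs, we define for $\beta\ge0$

$$Y=\max\{\sqrt{1-\omega},\sqrt\beta\,|Z|\},\qquad \mathbf B=\begin{bmatrix}EY^2&\sqrt\omega\,EY\\ \sqrt\omega\,EY&\omega\end{bmatrix}.$$

**Theorem 4.1** *Under (1) and (2), the following limits hold almost surely.*

*(a) If (W1) holds with $\omega<1$, and $\limsup \mathrm{SNR}/\mathrm{SNR}^*<1$, then*

$$\hat\lambda-\lambda_0\to0,\qquad Q(\hat{\mathbf h})\to0 .$$

*(b) If $\mathbf h$ has width exponent $\omega<1$, $\liminf\mathrm{SNR}/\mathrm{SNR}^*>1$ and $\mathrm{SNR}/L\to0$, then*

$$\hat\lambda-\lambda_0=L\,\gamma^{(1+o(1))/\mathrm{SNR}}\to\infty,\qquad Q(\hat{\mathbf h})\to1-\omega .$$

*(c) If $\mathbf h$ has width exponent $\omega\in[0,1]$ and $\mathrm{SNR}/L\to\beta\in(0,\infty)$, then*

$$\frac{\hat\lambda}{L}\to\lambda_1(\mathbf B),\qquad Q(\hat{\mathbf h})\to\frac12+\frac{EY^2-\omega}{2\sqrt{(EY^2-\omega)^2+4\omega(EY)^2}} .$$

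*For $\omega=1$, this also holds with $\beta=0$.*

*(d) If $\mathrm{SNR}/L\to\infty$, then $\hat\lambda/\mathrm{SNR}\to1$ and $Q(\hat{\mathbf h})\to1$, with no condition on $\mathbf h$.*

The proof occupies Appendices A.1–A.5. For any fixed tolerance it bounds the failure probability by $n^{-3/2}$ for large $n$, so the joint law of the data across different $n$ does not matter.

The threshold has a simple interpretation. Searching over $D$ shifts lets pure noise reach a squared correlation of about $L$ with a template. The signal improves on this only in samples with $a_i^2>(1-\omega)L$. These form a fraction of about $\gamma^{1/\mathrm{SNR}}$ of the data, and the transition occurs when that fraction is about $1/L$. For $\omega<1$ we have $\mathrm{SNR}^*\sim\log(1/\gamma)/\log\log D$. Thus the loss $1/\gamma$, which enters the threshold of [4] linearly, enters that of MisPCA logarithmically.

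Part (a) also shows that the limit $(1+\sqrt c)^2$ is not uniform in $\boldsymbol\tau$. On pure noise the MisPCA objective diverges, and so does the SNR estimate $\hat\lambda-1$ of [4]. The test $\hat\lambda>\lambda_0+1$ has vanishing false alarm probability, and for $\omega<1$ it detects the signal in each of the regimes (b)–(d).

The next result shows that the threshold for $\omega=0$ cannot be lowered.

**Theorem 4.2** *Assume (1) and (2), but let $\mathbf h$ be uniform on the unit sphere and let the $d_i$ be uniform on $[D]$, all independently. If $\limsup \mathrm{SNR}\cdot\log\log D/\log D<1$, then $E\,Q(\tilde{\mathbf h})\to0$ for every unit-norm estimator $\tilde{\mathbf h}$.*

This is proved in Appendix A.6.

## 5. EXAMPLES

We use the fact that $D\gamma$ is at most the largest squared modulus of the unnormalized discrete Fourier transform of $\mathbf h$. This follows by extending the sum in (3) to all $p$ shifts.

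### 5.1. Generic signals

Let $\mathbf h$ be uniform on the sphere. The following bounds hold with probability tending to one, by facts (F1) and (F2) of Appendix A.1. If $D\le p^{1/3}$, then $D\gamma\le2$. Otherwise, the Fourier bound gives $D\gamma=O(\log p)=O(\log D)$.

Hence $\omega=0$, and the overlap of MisPCA jumps from $0$ to $1$ at $\log D/\log\log D$. By Theorem 4.2, this is the information-theoretic threshold, including its constant.

The transition is also visible for large fixed $D$. Given $K$ and $\varepsilon>0$, there is a $D_0$ such that the following holds for each fixed $D\ge D_0$ and signals with $\gamma\le K/D$. Almost surely, for large $n$,

- $Q(\hat{\mathbf h})\le\varepsilon$ if $\mathrm{SNR}\le(1-\varepsilon)\log D/\log\log D$;
- $Q(\hat{\mathbf h})\ge1-\varepsilon$ if $\mathrm{SNR}\ge(1+\varepsilon)\log D/\log\log D$.

Otherwise there would be $D_k,n_k\to\infty$ with failure probability above $n_k^{-3/2}$. A subsequence along which $\mathrm{SNR}/L$ converges in $[0,\infty]$ would then contradict the failure bound stated after Theorem 4.1.

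### 5.2. Rectangular pulses

Let $\mathbf h$ be a rectangular pulse of width $W_0$, the test signal of [4]. Then $D\gamma\le\min(W_0,D)$ and $\|\mathbf h^j-\mathbf h\|^2\le2j/W_0$. If $\min(W_0,D)=D^{\omega+o(1)}$, the choice $W=\lceil\min(W_0,D)/L\rceil$ shows that the width exponent is $\omega$. For $\omega>0$, the limiting overlap is below $1$ at every finite $\beta$.

Suppose in particular that $W_0/D$ is bounded below, so that $\omega=1$ and $\gamma$ is bounded below. Then

$$Q(\hat{\mathbf h})\to\frac12+\frac{\beta-1}{2\sqrt{(\beta-1)^2+8\beta/\pi}},$$

which vanishes when $\mathrm{SNR}=o(\log D)$. In contrast, for equidistributed shifts and constant SNR, the triangle inequality gives

$$\sqrt{Q(\mathbf v_1(\mathbf S(\mathbf 0)))}\ \ge\ \sqrt\gamma-\frac{2(1+\sqrt c)}{\sqrt{\mathrm{SNR}}}-o(1).$$

At a large constant SNR, therefore, PCA has positive overlap and exact MisPCA has none.

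## 6. CONCLUSIONS

We have obtained the phase transition of the aligned covariance at the alignment that MisPCA selects. The estimator attains the optimal threshold for generic signals and is biased, by an explicit amount, for wide ones. The results concern the global maximizer, and do not assert that the alternating algorithm of [4] finds it. The critical window $\mathrm{SNR}\sim\mathrm{SNR}^*$ and the exact limits for small fixed $D$ are not treated here.

## A. APPENDIX

### A.1. Preliminaries

Throughout, $n$ is large, $C$ denotes a constant independent of $n$, and $\sigma$ is the uniform probability measure on the unit sphere. Note that $L\le2\log p$. Put

$$b=L-\log\frac{\pi L}2,\qquad t_0=c_n\log\frac L{c_n}+2+2\log\Big(\frac{c_n}2\log L\Big).$$

Direct computation gives

$$2D\varphi(\sqrt b)=\sqrt L,\qquad \lambda_0=b+t_0+c_n. \tag{6}$$

We use five standard facts.

**(F1)** For a unit vector $\mathbf v$ and $\mathbf u\sim\sigma$, the variable $1-\langle\mathbf u,\mathbf v\rangle^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$. Hence, for $0\le\delta\le1$,

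$$p^{-1}\delta^{(p-1)/2}\le\sigma\{\mathbf u:\langle\mathbf u,\mathbf v\rangle^2\ge1-\delta\}\le\delta^{(p-1)/2}.$$

**(F2)** Call a unit vector $\mathbf u$ *incoherent* if $|\langle\mathbf u,\mathbf u^j\rangle|\le p^{-1/3}$ for $0<j<p$. Fix $\mathbf h$. By concentration on the sphere, $\mathbf u\sim\sigma$ is incoherent and satisfies $\max_j|\langle\mathbf u,\mathbf h^j\rangle|\le p^{-1/3}$, except with probability $Cp\exp(-p^{1/3}/C)$. If $\mathbf u$ is incoherent and $\|\mathbf v\|=1$, Gershgorin's theorem shows that any $m$ of the numbers $\langle\mathbf v,\mathbf u^j\rangle^2$ sum to at most $1+mp^{-1/3}$.

**(F3)** If $V$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,V\le\ell^2$ and $P(\pm(V-EV)\ge y)\le e^{-y^2/(2\ell^2)}$ [16]. The largest modulus of $m$ centered Gaussians with variances at most $\ell^2$ has mean at most $\ell\sqrt{2\log(2m)}$. The maximum of $m$ independent standard Gaussians has mean $\sqrt{2\log m}-O(\log\log m/\sqrt{\log m})$ as $m\to\infty$.

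**(F4)** If centered Gaussian vectors $(X_j)$ and $(X_j')$ in $\mathbb R^m$ satisfy $|E(X_j-X_k)^2-E(X'_j-X'_k)^2|\le\eta$ for all $j,k$, then $|E\max X_j-E\max X_j'|\le\sqrt{2\eta\log m}$ [17, Theorem 2.2.5].

**(F5)** Consider an average of $n$ independent variables whose fourth moments are bounded by a fixed power of $L$. By Markov's inequality for the fourth moment, it lies within $1/L$ of its mean, except with probability $n^{-2+o(1)}$.

### A.2. The value attained on noise

**Lemma A.1** *For all signals, shifts and SNRs, $\hat\lambda\ge\lambda_0-o(1)$ almost surely.*

*Proof.* We construct a law under which $\hat\lambda$ is large, show that its likelihood ratio to pure noise is typically small, and finish by concentration.

*Step 1: the planted law.* Fix $\varepsilon>0$, and let $t=t_0-\varepsilon\sim c\log L$ and $\theta=1-2/t$. Define

$$g(x)=\kappa\, e^{\theta(x^2-b)/2}\,\mathbb 1\{0\le x^2-b\le t^2\},$$

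where $\kappa$ makes $Dg\varphi$ a probability density. If $s$ has this density, then by (6) the variable $T=s^2-b$ has density $\frac\kappa2\sqrt{L/(b+T)}\,e^{-T/t}$ on $[0,t^2]$. Thus $\kappa\sim2/t$, $ET=t+o(1)$, and $P(T<\sqrt t)\le(1+o(1))/\sqrt t$.

Let $P_0$ be the law of pure noise. To define $P_1$, draw independently $\mathbf u\sim\sigma$, shifts $\tau_i$ uniform on $[D]$, and scalars $s_i$ with density $Dg\varphi$. Then draw independent $\mathbf z_i\sim N(\mathbf 0,\mathbf I-\mathbf u\mathbf u^T)$, and set

$$\mathbf y_i=s_i\mathbf u+\mathbf z_i,\qquad \mathbf x_i=\mathbf C_{\tau_i}\mathbf y_i,\qquad T_i=s_i^2-b .$$

The likelihood ratio of the data is

$$\mathcal Z=\frac{dP_1}{dP_0}=\int\prod_{i=1}^n\sum_{j\in[D]}g(\langle\mathbf v^j,\mathbf x_i\rangle)\,d\sigma(\mathbf v).$$

For $A\subseteq\{1,\dots,n\}$, put $\alpha=|A|/n$. When $A$ is nonempty, let $\mathbf Y_A$ and $\mathbf N_A$ have columns $\mathbf y_i$ and $\mathbf z_i$, $i\in A$. Let $\mathbf s_A=(s_i)_{i\in A}$ and $\mathbf e_A=\mathbf s_A/\|\mathbf s_A\|$. For suitable deterministic error terms, the following events have $P_1$-probability tending to one.

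- $\mathcal E_1$: the vector $\mathbf u$ is incoherent, $\frac1n\sum_iT_i=t+o(1)$, and at most $2n/\sqrt t$ of the $T_i$ are below $\sqrt t$.
- $\mathcal E_2$: the operator norms satisfy $\|\mathbf N_A\|^2\le Cn$ for all $A$, and $\|\mathbf N_A\mathbf e_A\|^2=p+o(n)$ for all $A$ with $\alpha\ge1-t^{-1/4}$.

For $\mathcal E_1$, use (F2) and (F5). The norm bound in $\mathcal E_2$ follows from the usual bound for the full Gaussian matrix. The last condition involves only $e^{o(n)}$ sets, and each $\|\mathbf N_A\mathbf e_A\|^2$ is $\chi^2_{p-1}$ given $\mathbf u$ and the $s_i$, so a union bound applies.

On $\mathcal E_1$, the definition of $t_0$ gives

$$\frac1n\sum_i\log g(s_i)=\log\frac2t+\frac t2-1+o(1)=\frac{c_n}2\log\frac L{c_n}-\frac\varepsilon2+o(1). \tag{7}$$

*Step 2: templates close to $\mathbf u$.* Let

$$\mathcal Z_A=\int_{|\langle\mathbf v,\mathbf u\rangle|>3/4}\ \prod_{i\in A}g(\langle\mathbf v,\mathbf y_i\rangle)\,d\sigma(\mathbf v).$$

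We claim that there are deterministic numbers $z_A$, with $\sum_Az_A\le1$, such that $\mathcal Z_A\le z_A$ for all $A$ on $\mathcal E_1\cap\mathcal E_2$.

If $\alpha\le t^{-3}$, then $g\le e^{t^2/2}$ and (F1) give $\mathcal Z_A\le(7/16)^{(p-1)/2}e^{n/(2t)}$. There are $e^{o(n)}$ such sets, so these bounds sum to $o(1)$.

Now let $\alpha>t^{-3}$. Put $\mathbf w=\mathbf Y_A\mathbf e_A=\|\mathbf s_A\|\mathbf u+\mathbf N_A\mathbf e_A$, which is an orthogonal sum. Let $\delta=\delta(\mathbf v)$ be the squared sine of the angle between $\mathbf v$ and $\mathbf w$. The squared sine between $\mathbf u$ and $\mathbf w$ is at most $C/(\alpha b)=o(1)$, so $1-\langle\mathbf u,\mathbf v\rangle^2\le2\delta+o(1)$. Since $\mathbf N_A^T\mathbf u=\mathbf 0$,

$$\begin{aligned}\|\mathbf Y_A^T\mathbf v\|^2&=\langle\mathbf w,\mathbf v\rangle^2+\|(\mathbf I-\mathbf e_A\mathbf e_A^T)\mathbf N_A^T\mathbf v\|^2\\&\le\|\mathbf s_A\|^2+\|\mathbf N_A\mathbf e_A\|^2-n(\alpha b-2C)\delta+o(n).\end{aligned}$$

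The definition of $g$ gives

$$\prod_{i\in A}g(\langle\mathbf v,\mathbf y_i\rangle)\le\exp\Big(\frac\theta2\big(\|\mathbf Y_A^T\mathbf v\|^2-\|\mathbf s_A\|^2\big)\Big)\prod_{i\in A}g(s_i).$$

With $m=\theta n(\alpha b-2C)/2\sim\alpha nL/2$ and $k=(p-1)/2$, (F1) and Stirling's formula give

$$\int e^{-m\delta}d\sigma\le\int_0^\infty me^{-mx}x^k\,dx=\frac{\Gamma(k+1)}{m^{k}}=\exp\Big(-\frac p2-\frac p2\log\frac{\alpha L}{c_n}+o(n)\Big).$$

Combining these three bounds with (7), we obtain, uniformly in $A$,

$$\log\mathcal Z_A\le-\frac{\varepsilon n}2+\frac{\|\mathbf N_A\mathbf e_A\|^2-p}2+\frac p2\log\frac1\alpha-\sum_{i\notin A}\log g(s_i)+o(n). \tag{8}$$

Here $\log g(s_i)\ge\theta T_i/2-\log t$. There are two cases.

If $\alpha\ge1-t^{-1/4}$, every term of (8) after the first is at most $o(n)$. Hence $\mathcal Z_A\le e^{-\varepsilon n/3}$ for these $e^{o(n)}$ sets.

If $t^{-3}<\alpha<1-t^{-1/4}$, then $\mathcal E_1$ gives $\sum_{i\notin A}T_i\ge n(t^{1/4}-2)$. Hence $\log\mathcal Z_A\le-\theta nt^{1/4}/2+O(n\log t)$, so $\mathcal Z_A\le3^{-n}$. There are at most $2^n$ such sets, and the claim follows.

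*Step 3: the likelihood ratio.* Condition on $\mathbf u$, the $s_i$ and the $\tau_i$, and assume $\mathcal E_1$. For a unit vector $\mathbf v$, put $r_k=\langle\mathbf v^k,\mathbf u\rangle$, with $k$ taken modulo $p$. By (F2), at most one $|r_k|$ exceeds $3/4$, and at most $2L^8$ exceed $L^{-4}$.

The variable $\langle\mathbf v^j,\mathbf x_i\rangle$ has law $N(rs_i,1-r^2)$, where $r=r_{j-\tau_i}$. For $|r|\le3/4$ and $x$ in the support of $g$, the ratio of its density to $\varphi(x)$ is

$$\frac1{\sqrt{1-r^2}}\exp\frac{2rxs_i-r^2(x^2+s_i^2)}{2(1-r^2)}\le\frac1{\sqrt{1-r^2}}\exp\frac{|r|(b+t^2)}{1+|r|}.$$

This is at most $D^{6/7+o(1)}$. It is at most $1+2L^{-3}$ when $|r|\le L^{-4}$.

Let $R_i(\mathbf v)$ be the sum of $g(\langle\mathbf v^j,\mathbf x_i\rangle)$ over those $j\in[D]$ with $|r_{j-\tau_i}|\le3/4$. Since $\int g\varphi=1/D$, its conditional mean is at most

$$1+2L^{-3}+2L^8D^{-1/7+o(1)}\le1+3L^{-3}.$$

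The region where all $|r_k|\le3/4$ therefore contributes at most $e^{3n/L^3}$ to the conditional mean of $\mathcal Z$.

On the region where a given $|r_k|$ exceeds $3/4$, the integrand of $\mathcal Z$ is at most

$$\sum_A\ \prod_{i\in A}g(\langle\mathbf v^k,\mathbf y_i\rangle)\prod_{i\notin A}R_i(\mathbf v).$$

In the term indexed by $A$, bound $\mathbb 1_{\mathcal E_2}$ by $\mathbb 1\{\mathcal Z_A\le z_A\}$, which does not involve the $\mathbf z_i$ with $i\notin A$. Integrating first over these $\mathbf z_i$ and then over $\mathbf v$ bounds the term by $e^{3n/L^3}z_A$. Summing over $A$ and $k$ gives

$$E_1[\mathcal Z\,\mathbb 1_{\mathcal E_1\cap\mathcal E_2}]\le(1+p)e^{3n/L^3}.$$

By Markov's inequality, $P_1(\mathcal Z\le e^{n/L^2})\to1$.

*Step 4: transfer.* On $\mathcal E_1\cap\mathcal E_2$, take $A=\{1,\dots,n\}$. Then

$$\hat\lambda\ge\lambda_1(\mathbf S(\boldsymbol\tau))\ge\|\mathbf Y_A\mathbf e_A\|^2/n=b+t+c_n+o(1)\ge\lambda_0-2\varepsilon .$$

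Together with Step 3, this gives $P_0(\hat\lambda\ge\lambda_0-2\varepsilon)\ge\frac12e^{-n/L^2}$.

As a function of the data, $\hat\lambda^{1/2}$ is even, convex and $n^{-1/2}$-Lipschitz. By (F3), the last bound forces $E_0\hat\lambda^{1/2}\ge\sqrt{\lambda_0-2\varepsilon}-2/L$. Adding a fixed vector to symmetric noise cannot decrease the mean of an even convex function. The same lower bound therefore holds in model (1), conditionally on the $a_i$.

By (F3) again, $\hat\lambda^{1/2}\ge\sqrt{\lambda_0-2\varepsilon}-3/L$ except with probability $e^{-n/(2L^2)}$. Squaring gives $\hat\lambda\ge\lambda_0-2\varepsilon-O(L^{-1/2})$, and $\varepsilon$ is arbitrary. ∎

### A.3. Upper bounds at a given overlap

We return to model (1). From now on $s_i=\langle\mathbf h^{d_i},\mathbf x_i\rangle$, so that the $s_i$ are independent $N(0,1+\mathrm{SNR})$ variables. For $0<\theta<1$, define

$$\psi_i(\mathbf u)=\frac2\theta\log E\big[e^{\theta M_i(\mathbf u)/2}\,\big|\,s_i\big].$$

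**Lemma A.2** *Let $\theta=\theta_n$ be bounded away from zero, and let $I\subseteq[0,1]$ be a closed interval. Let $U$ be the set of unit vectors whose overlap is within $\sqrt{c_n/L}$ of $I$. Except with probability $n^{-2}$, the condition $Q(\hat{\mathbf h})\in I$ implies*

$$\Big(1-\frac{c_n}L\Big)\hat\lambda\le\sup_{\mathbf u\in U}\frac1n\sum_i\psi_i(\mathbf u)+\frac{c_n}\theta\log\frac L{c_n}+\frac2n\log\sigma(U)+o(1).$$

*Proof.* Let $\delta=c_n/L$, and suppose that $\langle\mathbf u,\hat{\mathbf h}\rangle^2\ge1-\delta$. Then $\|\mathbf u\mathbf u^T-\hat{\mathbf h}\hat{\mathbf h}^T\|\le\sqrt\delta$, so $\mathbf u\in U$. Moreover, $\mathbf S(\hat{\boldsymbol\tau})\succeq\hat\lambda\hat{\mathbf h}\hat{\mathbf h}^T$ gives $F(\mathbf u)\ge(1-\delta)\hat\lambda$. Therefore

$$p^{-1}\delta^{p/2}e^{\theta n(1-\delta)\hat\lambda/2}\le\int_Ue^{\theta nF/2}d\sigma\le n^2\sigma(U)\sup_{\mathbf u\in U}e^{\frac\theta2\sum_i\psi_i(\mathbf u)}.$$

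The first inequality follows from (F1). The second fails with probability at most $n^{-2}$, by Markov's inequality given the $s_i$. Take logarithms and use $\log\sigma(U)\le0$. ∎

To bound $\psi_i$, fix $i$ and a unit vector $\mathbf u$, condition on $s=s_i$, and drop the index $i$. Then $\mathbf x=s\mathbf h^d+\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian on the orthogonal complement of $\mathbf h^d$. Put

$$r_j=\langle\mathbf u^j,\mathbf h^d\rangle,\qquad X_j=\langle\mathbf u^j,\mathbf x\rangle\sim N(r_js,1-r_j^2),\qquad J=\{j\in[D]:|r_j|>L^{-2}\}.$$

Since $r_j=\langle\mathbf u^{D-1-d},\mathbf h^{D-1-j}\rangle$, definition (3) and (W1) give

$$\sum_{j\in[D]}r_j^2\le D\gamma,\qquad |J|\le D\gamma L^4\le D^{\omega+o(1)}. \tag{9}$$

Finally, define the continuous function

$$G(q)=\begin{cases}1&q^2\le1-\omega,\\ q\sqrt{1-\omega}+\bar q\sqrt\omega&\text{otherwise.}\end{cases}$$

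**Lemma A.3** *Let $\zeta=1-\theta\ge L^{-1/2}$. The following bounds hold conditionally on $s$, uniformly in $\mathbf u$, $d$ and $s$. Empty maxima are taken to be zero.*

*(i) $Ee^{\theta X_j^2/2}\le\zeta^{-1/2}e^{s^2/2}$ for every $j$.*

*(ii) If $s^2\le2L$, then $E\exp(\frac\theta2\max_{j\notin J}X_j^2)\le e^{\theta b/2}\big(1+(1+o(1))/\zeta\big)$.*

*(iii) If $\mathbf h$ has width exponent $\omega$ and $q=\sqrt{Q(\mathbf u)}$, then*

$$E\max_{j\in J}|X_j|\le\max\{\sqrt{\omega L},\ q|s|+\bar q\sqrt{\omega L}\}+o(\sqrt L+|s|), \tag{10}$$

$$E\max_{j\in[D]}|X_j|\le\max\{G(q)\sqrt L,\ q|s|+\bar q\sqrt{\omega L}\}+o(\sqrt L+|s|). \tag{11}$$

*Proof.* (i) The expectation equals

$$(\zeta+\theta r_j^2)^{-1/2}\exp\frac{\theta r_j^2s^2}{2(\zeta+\theta r_j^2)} .$$

(ii) For $j\notin J$, the variable $|X_j|$ is stochastically smaller than $|Z|+\sqrt2L^{-3/2}$. The density of the latter at $x\ge\sqrt b$ is at most $2\varphi(x)e^{2x^2/L^2}$. With $\zeta'=\zeta-4/L^2$, the Gaussian tail bound and (6) give

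$$E[e^{\theta X_j^2/2};X_j^2>b]\le\frac{2e^{-\zeta'b/2}}{\zeta'\sqrt{2\pi b}}=(1+o(1))\frac{e^{\theta b/2}}{\zeta D}.$$

Sum over $j$, and add $e^{\theta b/2}$ for the event that no $X_j^2$ exceeds $b$.

(iii) After a change of sign, $\mathbf u=q\mathbf h^k+\bar q\mathbf w$ for some $k$ and some unit vector $\mathbf w\perp\mathbf h^k$. Cut $[D]$ into blocks of $W$ consecutive indices, the last possibly shorter. Comparing each index with the first of its block, (F3) shows that over any union of $m$ blocks

$$E\max_j|\langle\mathbf h^{k+j},\boldsymbol\xi\rangle|\le\sqrt{2\log(2m)}+\Delta\sqrt{2\log(2D)}. \tag{12}$$

Let $\eta=2\Delta+1/L$, and call a block *heavy* if it contains an index with $|r_j|>\eta$. Within a block, $r_j$ varies by at most $\Delta$, so $|r_j|\ge\eta/2$ throughout a heavy block. Heavy blocks thus lie in $J$, and by (9) they number at most $1+4D\gamma/(W\eta^2)=D^{o(1)}$. On these blocks,

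$$|X_j|\le q|s|+|\langle\mathbf h^{k+j},\boldsymbol\xi\rangle|+\bar q|\langle\mathbf w^j,\boldsymbol\xi\rangle| .$$

By (9), (12) and (F3), the expected maximum over heavy blocks is at most $q|s|+\bar q\sqrt{\omega L}+o(\sqrt L)$.

Outside the heavy blocks, $|X_j|\le\eta|s|+|\langle\mathbf u^j,\boldsymbol\xi\rangle|$. The expected maximum of the last term is at most $(\sqrt\omega+o(1))\sqrt L$ over $J$, and at most $(1+o(1))\sqrt L$ over $[D]$.

When $q^2>1-\omega$, the bound over $[D]$ can be improved. Write

$$\mathbf u=\mu_1\mathbf h^k+\mu_2\big(\sqrt{1-\omega}\,\mathbf h^k+\sqrt\omega\,\mathbf w\big),\qquad \mu_2=\bar q/\sqrt\omega,\qquad\mu_1=q-\mu_2\sqrt{1-\omega}.$$

Both coefficients lie in $[0,1]$. Apply (12) with $m=\lceil D/W\rceil$ to the first vector, and (F3) to the second, which has unit norm. The resulting bound is $(\mu_1\sqrt{1-\omega}+\mu_2+o(1))\sqrt L=(G(q)+o(1))\sqrt L$.

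By (F3), the maximum of $|X_j|$ over any index set has variance at most one. The mean of the larger of two such maxima therefore exceeds the larger of their means by $O(1)$. This proves (10) and (11). ∎

We will convert these means into exponential moments as follows. Let $V\ge0$ be a 1-Lipschitz function of a standard Gaussian vector, let $0<\varepsilon\le1$, and take $\theta=\varepsilon/4$. By (F3), $V$ is stochastically smaller than $EV+R$, where $R^2/2$ is a standard exponential variable. Since $(EV+R)^2\le(1+\varepsilon)(EV)^2+(1+1/\varepsilon)R^2$, we obtain

$$Ee^{\theta V^2/2}\le2e^{\theta(1+\varepsilon)(EV)^2/2}. \tag{13}$$

### A.4. Lower bounds at a given overlap

**Lemma A.4** *Let $\mathbf h$ have width exponent $\omega$, and fix $q\in[0,1]$. There is a deterministic unit vector $\mathbf u$ such that, uniformly in $i$ and $a_i$,*

$$E\big[\sqrt{M_i(\mathbf u)}\,\big|\,a_i\big]\ge q|a_i|+\bar q\sqrt{\omega L}-o(\sqrt L+|a_i|), \tag{14}$$

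*and, for each fixed $z$ with $0<z<\sqrt{1-\omega}$,*

$$E\big[\sqrt{M_i(\mathbf u)}\,\big|\,a_i\big]\ge(qz+\bar q\bar z)\sqrt L-O(\log L/\sqrt L). \tag{15}$$

*Proof.* By (F2), there is an incoherent $\mathbf w$ with $\max_j|\langle\mathbf w,\mathbf h^j\rangle|\le p^{-1/3}$. Let $\mathbf u$ be the normalization of $q\mathbf h+\bar q\mathbf w$. Put $H_j=\langle\mathbf h^j,\boldsymbol\epsilon_i\rangle$, and let $V_j$ be independent standard Gaussians, independent of $\boldsymbol\epsilon_i$.

The covariances of $(\langle\mathbf u^j,\boldsymbol\epsilon_i\rangle)_j$ and $(qH_j+\bar qV_j)_j$ differ entrywise by $O(p^{-1/3})$. By (F4), their expected maxima over any subset of $[D]$ differ by $o(1/L)$.

For (14), restrict to $W$ consecutive indices of $[D]$ that include $d_i$. On these, $\langle\mathbf u^j,\mathbf h^{d_i}\rangle\ge q-o(1)$. By symmetry we may take $a_i\ge0$. Jensen's inequality gives

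$$E\max_j(qH_j+\bar qV_j)\ge\bar q\,E\max_jV_j\ge\bar q\sqrt{\omega L}-o(\sqrt L),$$

and (14) follows.

For (15), convexity and symmetry allow us to take $a_i=0$, as in Step 4 above. Let $K$ count the $j\in[D]$ with $H_j>z\sqrt L$, and let $\nu=P(Z>z\sqrt L)\asymp D^{-z^2}/\sqrt L$. By Plackett's identity [18], if $H_j$ and $H_k$ have correlation $r$, their two indicators have covariance

$$\int_0^r\frac{e^{-z^2L/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho .$$

This is $O(\nu^2/L^2)$ when $|r|\le L^{-3}$. By the first inequality in (9), there are at most $D^2\gamma L^6$ other pairs, and each has covariance at most $\nu$. Since $z^2<1-\omega$,

$$\frac{\mathrm{Var}\,K}{(D\nu)^2}\le O(L^{-2})+\frac{\gamma L^6}\nu=O(L^{-2}).$$

Thus $K\ge D\nu/2$ with probability $1-O(L^{-2})$.

On this event, select the counted index with the largest $V_j$. Since $2\log(D\nu/2)=\bar z^2L-O(\log L)$, (F3) shows that the mean of the selected $qH_j+\bar qV_j$, given the $H_j$, is at least the right side of (15). Off this event, select $j=0$, which contributes $O(1/L)$ by the Cauchy–Schwarz inequality. ∎

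### A.5. Proof of Theorem 4.1

For fixed $y>0$, put $\mathcal T(y)=E[s_1^2;s_1^2>yL]$, and let $\Lambda=L/(2+2\,\mathrm{SNR})$. When $\Lambda\to\infty$, Gaussian tail estimates give

$$\mathcal T(y)=Le^{-(y+o(1))\Lambda}. \tag{16}$$

Summing Lemma A.3(i) over $j$ shows that $\psi_i(\mathbf u)\le(L+\log(1/\zeta)+s_i^2)/\theta$. This is $O(s_i^2)$ when $s_i^2>yL$. Hence, if $\mathrm{SNR}=O(L)$, (F5) gives

$$\sup_{\mathbf u}\ \frac1n\sum_{i:\,s_i^2>yL}\psi_i(\mathbf u)\le C\,\mathcal T(y)+o(1). \tag{17}$$

We prove (c) before (b), which uses it.

*Part (a).* Take $\zeta=2/(c_n\log L)$ and $0<y<1-\omega$. If $s_i^2\le yL$, then (9) and Lemma A.3(i),(ii) give

$$E[e^{\theta M_i(\mathbf u)/2}\mid s_i]\le(1+o(1))\,e^{\theta b/2}/\zeta+D^{\omega+y+o(1)}.$$

The second term is negligible because $e^{\theta b/2}=D^{1-o(1)}$. Thus $\psi_i(\mathbf u)\le b+2\log(1/\zeta)+o(1)$ for these $i$. Our choice of $\zeta$ also gives

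$$\frac{c_n}\theta\log\frac L{c_n}=c_n\log\frac L{c_n}+2+o(1).$$

By Lemma A.2 and (17), the condition $Q(\hat{\mathbf h})\in I$ implies

$$\Big(1-\frac{c_n}L\Big)\hat\lambda\le b+t_0+\frac2n\log\sigma(U)+C\,\mathcal T(y)+o(1). \tag{18}$$

So far we have used only (W1) with $\omega<1$, and $\mathrm{SNR}=O(L)$.

Under the hypothesis of (a), $\liminf(1-\omega)\Lambda/\log L>1$. By (16), we can choose $y<1-\omega$ with $\mathcal T(y)\to0$. Taking $I=[0,1]$ in (18) gives $\hat\lambda\le b+t_0+c_n+o(1)$. With (6) and Lemma A.1, this proves $\hat\lambda-\lambda_0\to0$.

Now take $I=[\rho,1]$ with $\rho>0$. By (F1), $\sigma(U)\le p(1-\rho/2)^{(p-1)/2}$. If $Q(\hat{\mathbf h})\ge\rho$, then (18) gives $\hat\lambda\le\lambda_0+c\log(1-\rho/2)+o(1)$, contradicting Lemma A.1. Hence $Q(\hat{\mathbf h})\to0$.

*Part (c).* We allow any $\beta\ge0$. Define the continuous function

$$\Psi(q)=E\Big[\max\{G(q),\ q\sqrt\beta|Z|+\bar q\sqrt\omega\}^2\Big].$$

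For $\omega<1$, the supremum of $qz+\bar q\bar z$ over $0<z<\sqrt{1-\omega}$ is $G(q)$. For $\omega=1$ we have $G(q)=\bar q$, so the second entry of the maximum dominates and only (14) is needed. Lemma A.4, Jensen's inequality and (F5), applied to $F(\mathbf u)$, therefore give

$$\liminf\hat\lambda/L\ge\max_q\Psi(q).$$

For the upper bound, apply (11), (13) and Lemma A.2 with $\theta=\varepsilon/4$. The resulting averages of $\max\{G(q),\,q|s_i|/\sqrt L+\bar q\sqrt\omega\}^2$ converge to $\Psi(q)$ by (F5). The convergence is uniform in $q$, because each summand is Lipschitz in $\arccos q$ with constant $O(1+s_i^2/L)$. So $Q(\hat{\mathbf h})\in I$ implies

$$\hat\lambda/L\le(1+\varepsilon)\max_{q^2\in I}\Psi(q)+o(1).$$

Since $\varepsilon$ and $I$ are arbitrary, $\hat\lambda/L\to\max\Psi$, and every limit point of $\sqrt{Q(\hat{\mathbf h})}$ maximizes $\Psi$.

It remains to maximize $\Psi$. Write $\mathbf v=(q,\bar q)^T=(\cos\phi,\sin\phi)^T$ and $\sqrt\omega=\sin\phi_0$, with both angles in $[0,\pi/2]$. The random vector $\mathbf m=(Y,\sqrt\omega)^T$ has polar angle in $[0,\phi_0]$, and $\mathbf B=E\,\mathbf m\mathbf m^T$.

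For $\phi\le\phi_0$, the maximum in the definition of $\Psi$ equals $\langle\mathbf m,\mathbf v\rangle$, so $\Psi=\mathbf v^T\mathbf B\mathbf v$. The matrix $\mathbf B$ either has positive entries or is diagonal of rank one. Its leading eigenvalue is thus simple, with a nonnegative eigenvector $\mathbf v_*$. The identity $\lambda_1(\mathbf B)\mathbf v_*=E[\langle\mathbf m,\mathbf v_*\rangle\mathbf m]$ shows that the angle of $\mathbf v_*$ lies in $[0,\phi_0]$.

Next suppose that $\omega<1$, and consider $\phi\in[\phi_0,\pi/2]$. The maximum equals $1$ when $\beta Z^2\le1-\omega$. Otherwise it equals $\max\{1,\langle\mathbf m,\mathbf v\rangle\}$, where $\langle\mathbf m,\mathbf v\rangle$ exceeds $1$ at $\phi_0$ and decreases strictly in $\phi$. If $\beta>0$, the value of $\Psi$ at any $\phi>\phi_0$ is therefore smaller than its value at $\phi_0$.

Hence, if $\beta>0$ or $\omega=1$, the unique maximizer is $\mathbf v_*$ and the maximum is $\lambda_1(\mathbf B)$. The squared first coordinate of $\mathbf v_*$ is the stated overlap.

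If $\beta=0$, then $\Psi=G^2$, and the argument shows that

$$\limsup Q(\hat{\mathbf h})\le1-\omega. \tag{19}$$

*Part (b).* Here $\mathrm{SNR}\to\infty$, $\Lambda\to\infty$ and $\limsup(1-\omega)\Lambda/\log L<1$. For $y$ near $1-\omega$, the quantity $Le^{-y\Lambda}$ thus exceeds a fixed positive power of $L$. It absorbs all errors of order $\log L$, including $\lambda_0-L$.

Fix $y>1-\omega$ close to $1-\omega$. Choose $0<q<\sqrt{1-\omega}$ with $q\sqrt y+\bar q\sqrt\omega>1$, which is possible because this inequality holds at $q=\sqrt{1-\omega}$. Let $\mathbf u$ be the vector of Lemma A.4.

By (15) with $z=q$, we have $E[M_i(\mathbf u)\mid a_i]\ge L-O(\log L)$ for all $a_i$. By (14), there is an $\varepsilon>0$ such that this conditional mean is at least $(1+\varepsilon)L$ when $a_i^2>yL$. The latter event has probability $e^{-(y+o(1))\Lambda}$. By (F5),

$$\hat\lambda\ge F(\mathbf u)\ge L+Le^{-(y+o(1))\Lambda}. \tag{20}$$

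For $y<1-\omega$, (16) and (18) with $I=[0,1]$ give $\hat\lambda\le L+Le^{-(y+o(1))\Lambda}$. Letting $y\to1-\omega$ from both sides yields

$$\hat\lambda-\lambda_0=Le^{-(1-\omega+o(1))\Lambda}=L\gamma^{(1+o(1))/\mathrm{SNR}}\to\infty .$$

For the overlap, take $I=[0,1-\omega-2\rho]$ with $\rho>0$ small. On $U$ we have $q^2=Q(\mathbf u)\le1-\omega-\rho$. Both $\sqrt\omega$ and $q\sqrt{1-\omega}+\bar q\sqrt\omega$ are then at most a constant smaller than $1$. By (10), there are $y'\in(1-\omega,2)$ and $\varepsilon\in(0,1)$ such that

$$(1+\varepsilon)\big(E\max_{j\in J}|X_j|\big)^2\le L\qquad\text{for }\mathbf u\in U,\ s^2\le y'L .$$

With $\theta=\varepsilon/4$, (13) and Lemma A.3(ii) give $\psi_i(\mathbf u)\le L+O(1)$ whenever $s_i^2\le y'L$. By Lemma A.2, (16) and (17), the condition $Q(\hat{\mathbf h})\in I$ would imply

$$\hat\lambda\le L+O(\log L)+Le^{-(y'+o(1))\Lambda}.$$

This contradicts (20) for $y\in(1-\omega,y')$ close to $1-\omega$. Hence $\liminf Q(\hat{\mathbf h})\ge1-\omega$, and (19) gives the matching upper bound.

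*Part (d).* For each $\mathbf u$, $\sqrt{F(\mathbf u)}$ is a seminorm of the data. On the noise alone it is at most $\sqrt{2L}$ for all $\mathbf u$. This follows from part (a) with $\mathrm{SNR}=0$ and $\mathbf h$ a coordinate vector.

On the signal alone it is at most $(Q(\mathbf u)\frac1n\sum_ia_i^2)^{1/2}$, with equality at $\mathbf u=\mathbf h$. Since $\frac1n\sum_ia_i^2/\mathrm{SNR}\to1$ and $L/\mathrm{SNR}\to0$, the triangle inequality gives

$$1-o(1)\le\sqrt{\hat\lambda/\mathrm{SNR}}\le\sqrt{Q(\hat{\mathbf h})}+o(1).$$

Both limits follow because $Q\le1$.

In each part, a fixed tolerance requires finitely many exceptional events, each of probability at most $n^{-2+o(1)}$. The Borel–Cantelli lemma gives almost sure convergence. ∎

### A.6. Proof of Theorem 4.2

Let $P_{\mathbf h}$ be the law of one observation given $\mathbf h$, and let $\mathcal N$ be the standard Gaussian law on $\mathbb R^p$. The mutual information $\mathcal I$ between $\mathbf h$ and the data is at most $n\,E\,\mathrm{KL}(P_{\mathbf h}\|\mathcal N)$. By convexity, this divergence never exceeds $\mathrm{SNR}/2\le L$. By (F2), signals that are not incoherent therefore contribute $o(1)$ to its mean.

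Let $\mathbf h$ be incoherent. Write $\mathbf x=a\mathbf h^d+\boldsymbol\epsilon$, $s=\langle\mathbf h^d,\mathbf x\rangle$ and $r_j=\langle\mathbf h^j,\mathbf h^d\rangle$. Apply convexity to the mixture over $a$, and then Jensen's inequality given $(a,d,s)$:

$$\mathrm{KL}(P_{\mathbf h}\|\mathcal N)\le E\log\frac1D\sum_{j\in[D]}e^{a\langle\mathbf h^j,\mathbf x\rangle-a^2/2}\le E\log\frac1D\sum_{j\in[D]}e^{ar_js-a^2r_j^2/2}.$$

Terms with $|r_j|\le L^{-2}$ are at most $e^{|as|/L^2}$. By (F2), there are at most $2L^4$ other terms, and each is at most $e^{s^2/2}$. By (16) and the hypothesis, there is a $y<1$ with $\mathcal T(y)\to0$. Splitting according to whether $s^2\le yL$, we obtain

$$\mathrm{KL}(P_{\mathbf h}\|\mathcal N)\le\frac{E|as|}{L^2}+E\log\Big(1+\frac{2L^4}De^{s^2/2}\Big)\le o(1)+2L^4D^{y-1}+\mathcal T(y)=o(1).$$

Thus $\mathcal I=o(n)$.

Fix $\rho\in(0,1)$. If $\tilde{\mathbf h}$ were independent of $\mathbf h$, then by (F1) the event $Q(\tilde{\mathbf h})\ge\rho$ would have probability at most $p(1-\rho)^{(p-1)/2}$. The data processing inequality, applied to the indicator of this event, gives

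$$P\big(Q(\tilde{\mathbf h})\ge\rho\big)\le\frac{\mathcal I+\log2}{\frac{p-1}2\log\frac1{1-\rho}-\log p}\to0 .$$

Since $Q\le1$ and $\rho$ is arbitrary, $E\,Q(\tilde{\mathbf h})\to0$. ∎
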